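\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cerg}{C_{\mathrm{erg}}}
\newcommand{\Cav}{C_{\mathrm{av}}}
\newcommand{\Chet}{C_{\mathrm{het}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Ergodic Capacities of Averaged Quantum Channels with Limited Quantum Memory at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study averaged classical-quantum channels whose branch is drawn afresh every $n$ uses and is revealed only to the receiver. With enough quantum memory the receiver attains the ergodic capacity, the largest mean Holevo information of the branches. We show that this generally fails if only $q=o(n)$ qubits are carried from one block to the next, even though each block may be measured jointly and adaptively. For finite alphabets and dimensions, and branches whose signal states are pairwise noncommuting or orthogonal, such a receiver can approach the ergodic capacity if and only if that capacity equals the worst-case capacity found by Bjelakovi\'c and Boche. We also obtain an exact criterion for all finite-dimensional channels with binary input. The loss is unbounded: for every $L$ we construct a channel with ergodic capacity at least $L/2$ bits on which no rate above $4+2q/n$ bits is achievable. For coherent-state signalling over the pure-loss optical channel, every nonconstant fading law causes a gap. In the limit of high photon number followed by wide fading, the whole advantage over heterodyne detection disappears.
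\end{abstract}

\section{Introduction}
In this paper we ask how much quantum memory a receiver needs in order to average over the branches of a channel with classical input and quantum output (cq-channel). Bjelakovi\'c and Boche \cite{bb}, extending work of Datta and Dorlas \cite{dd}, considered a memoryless branch $W_t$ which is drawn once according to a probability measure $\mu$. They showed that the capacity is
\begin{equation}\label{cav}
\Cav=\sup_{p}\ \mathrm{ess}\inf_{t}\ \chi(p,W_t),
\end{equation}
where $\chi$ is the Holevo information. Thus the worst branches decide. If the branch is drawn again after every $n$ uses, as in a slowly fading link, a long code can let good blocks make up for bad ones. The capacity then rises to its ergodic value
\begin{equation}\label{cerg}
\Cerg=\max_{p}\int\chi(p,W_t)\,\mu(dt).
\end{equation}

A classical receiver averages by storing the blocks that it cannot yet decode. A quantum receiver must either preserve them coherently or measure them. At first sight measuring looks harmless. A known cq-channel is turned into a classical channel of almost the same capacity by an inner code and a joint measurement of large fixed length \cite{holevo98,sw,cgz}. Quantum relative entropies can be approximated by classical ones \cite{hp}, and a universal version of this fact underlies the proof of (\ref{cav}). Universal codes exist as well \cite{bb,hayashi}. One might therefore expect joint measurements within each block to suffice once $n$ is large.

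We show that they do not. The obstruction is that a sender who does not know the branch must use the same code for all of them. A code with enough entropy for a good branch leaves the receiver of a worse branch uncertain about the input. If the signal states do not commute, every measurement then destroys a fixed amount of information per channel use. We prove three results about receivers that carry $q$ qubits from block to block.
\begin{enumerate}
\item For finite alphabets and dimensions we give a single-letter condition without which $\Cerg$ cannot be approached unless $q$ grows linearly in $n$. The condition is exact for a class containing all binary-input channels. When the signal states of each branch are pairwise noncommuting or orthogonal, it reads $\Cerg=\Cav$ (Theorem \ref{main-1}).
\item There are channels with arbitrarily large $\Cerg$ on which at most $4+2q/n$ bits per use can be sent (Theorem \ref{main-2}).
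\item For coherent states on a pure-loss channel and $q=o(n)$, any nonconstant fading causes a gap. At high photon number and under wide fading, such receivers are asymptotically no better than heterodyne detection (Theorem \ref{main-3}).
\end{enumerate}

The closest earlier work concerns a single ensemble or a known channel. Holevo \cite{holevo73} showed that his bound is attained only by commuting states. Chung, Guha and Zheng \cite{cgz} gave rates achievable with joint measurements of finite length on a known pure-state channel. There the loss vanishes as the length grows, whereas the losses found here persist for all $n$. Large gaps between Holevo and accessible information are known from locking \cite{locking}. Wolff et al.\ \cite{wolff} construct states whose correlations are largely lost under compression to a smaller quantum register and an arbitrary classical one. In these works the state is chosen to be hard to measure. In our problem the sender chooses it, so the bounds must hold for every code.

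We borrow several tools. Our first inequality uses the recovery theorem of \cite{jrsww} and a multiplicativity argument in the spirit of the no-broadcasting theorem \cite{nobroad}. The second result uses the fourth-moment bound behind the entropic uncertainty relation for complete sets of mutually unbiased bases \cite{sanchez}. The third uses the coherent-state inequalities of Wehrl and Lieb \cite{wehrl,lieb}.

Section \ref{sec-classical} recalls the classical theory, and Section \ref{sec-model} contains the model and the main theorems. In Section \ref{sec-approx} we prove two bounds on the information which a measurement can extract from a code. Section \ref{sec-coding} gives the direct part and the converse of the first theorem, together with a consequence for rateless coding over compound channels. Sections \ref{sec-collapse} and \ref{sec-optical} prove the other two theorems.

\subsection{Notation}
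Except in the optical model, input alphabets $A$ are finite and Hilbert spaces are finite-dimensional. A cq-channel $W$ maps $a\in A$ to a state $D_a$ on $\hr$. For $x\in A^n$ we put $D_x=D_{x_1}\otimes\cdots\otimes D_{x_n}$ and call the output systems $B^n=B_1\cdots B_n$. We write $H$ for Shannon entropy, $S(\rho)$ and $S(\rho\|\sigma)$ for von Neumann and relative entropy, and $I$ for mutual information. For a distribution $p$ on $A$,
\[
\chi(p,W)=S\Big(\sum_a p(a)D_a\Big)-\sum_a p(a)S(D_a).
\]
Measurements and instruments have finitely many outcomes. For a distribution $P$ on $A^n$, the accessible information $\Iacc(P,W)$ is the supremum of $I(X;Y)$, where $X\sim P$ and $Y$ is the outcome of a measurement on $D_X$. We use $\log=\log_2$ and $z_+=\max\{z,0\}$. A pure state $\psi$ is identified with its projection.

\section{Short Review of the Classical Theory}\label{sec-classical}
Let $\{W_t\}_{t\in T}$ be discrete memoryless channels and let $\mu$ be a probability measure on $T$. If the branch is drawn once, the capacity is given by Ahlswede's formula \cite{ahlswede}, the classical case of (\ref{cav}).

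Suppose now that the branch is redrawn every $n$ uses and is known to the receiver. A simple strategy is to fix a set $T'\subset T$, use a compound code for $T'$ in each block, and discard the blocks whose branch lies outside $T'$. The best rate obtained in this way for large $n$ is the outage capacity
\begin{equation}\label{outage}
\sup_{T'}\ \mu(T')\max_p\inf_{t\in T'}I(p,W_t);
\end{equation}
see \cite{egl}. It can be far from optimal. If the branch is regarded as part of the output, the blocks form a memoryless channel, and the capacity is $\max_p\int I(p,W_t)\,\mu(dt)$ for every $n$ \cite{ms}. The coherence time $n$ plays no role in the classical answer.

\section{Block-Fading CQ-Channels}\label{sec-model}
Let $(T,\Sigma,\mu)$ be a probability space, and let $W_t:a\mapsto D_{t,a}$ be cq-channels with common $A$ and $\hr$ which depend measurably on $t$. A transmission consists of $m$ blocks of length $n$. Block $j$ passes through $W_{t_j}^{\otimes n}$, where $t_1,\ldots,t_m$ are independent with law $\mu$. The encoder maps each of $M$ equiprobable messages to a word in $(A^n)^m$.

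A \emph{receiver with $q$ qubits of memory} has a register $Q$ of dimension $2^q$, initially in a fixed state. In block $j$ it learns $t_j$ and applies an instrument from $QB^n$ to $Q$, with outcome $Y_j$. The instrument may depend measurably on $t_j$ and on the record
\[
\Gamma_{j-1}=(t_1,Y_1,\ldots,t_{j-1},Y_{j-1}).
\]
The message is estimated from $\Gamma_m$; a final measurement of $Q$ can be included in the last instrument. Classical memory and quantum processing within a block are unrestricted. In particular, our upper bounds apply to every receiver which never stores more than $q$ qubits.

A rate $R$ is \emph{achievable} if, for fixed $n$ and $q$ and as $m\to\infty$, there are codes with $\liminf\frac{1}{nm}\log M\ge R$ whose average error probability tends to $0$. The supremum of the achievable rates is denoted by $C(n,q)$.

We call a cq-channel \emph{classical} if its output states commute. We call it \emph{strictly quantum} if, for all $a\ne b$, the states $D_a$ and $D_b$ are orthogonal or do not commute. Every channel with distinct pure outputs is strictly quantum, and so is a generic channel with $\dim\hr\ge2$. Every binary-input channel is classical or strictly quantum. Let $T_{\mathrm{sq}}$ be the set of strictly quantum branches, and consider the following condition.

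\medskip
\noindent\textbf{(E)} There are a maximizer $p$ of (\ref{cerg}) and a number $r$ such that $\chi(p,W_t)\le r$ for almost every $t\in T$, with equality for almost every $t\in T_{\mathrm{sq}}$.
\medskip

In words, every strictly quantum branch must be a best branch.

\begin{theorem}\label{main-1}
Let $A$ be finite and $\hr$ finite-dimensional.
\begin{enumerate}
\item We always have $C(n,q)\le\Cerg$. For every $\eps>0$ there is an integer $\kappa$ with $\liminf_n C(n,\kappa n)\ge\Cerg-\eps$.
\item If (E) fails, there is $\gamma>0$ such that
\[
C(n,q)\le\Cerg-\gamma+2q/n\qquad\text{for all }n,q.
\]
\item If (E) holds and almost every branch is classical or strictly quantum, then $\lim_n C(n,0)=\Cerg$.
\item If almost every branch is strictly quantum, then (E) is equivalent to $\Cerg=\Cav$.
\end{enumerate}
\end{theorem}

The next theorem determines the capacity with $o(n)$ qubits, up to four bits, for a family of channels and every fading law on it. Up to a constant, the answer is the outage capacity (\ref{outage}).

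\begin{theorem}\label{main-2}
For every $L\ge1$ there are cq-channels $W_0,\ldots,W_L$, with a common finite alphabet and finite-dimensional output, such that the following holds. For any law $\mu$ on $\{0,\ldots,L\}$ put $\Rout=\max_j 2^j\mu\{\ell\ge j\}$. Then
\[
\Cerg\ge\sum_\ell\mu(\ell)2^\ell-1,\qquad
\liminf_n C(n,0)\ge\Rout-1,
\]
and
\[
C(n,q)\le\Rout+3+2q/n\qquad\text{for all }n,q.
\]
In particular, if $\mu\{\ell\ge j\}=2^{-j}$ for $0\le j\le L$, then $\Cerg\ge L/2$ and $C(n,q)\le4+2q/n$.
\end{theorem}

In the \emph{optical model} we have $A=\cc$ and $T=(0,1]$, and $W_t$ maps $\alpha$ to the coherent state $|\sqrt t\,\alpha\rangle$. The mean of $|\alpha|^2$ over messages and channel uses must not exceed $N>0$. We denote the capacity by $C_N(n,q)$ and measure rates in nats. With $g(z)=(1+z)\ln(1+z)-z\ln z$, the ergodic Holevo rate and the heterodyne rate (cf.\ \cite{lossy}) are
\[
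\Cerg(N)=\int g(tN)\,\mu(dt),\qquad \Chet(N)=\int\ln(1+tN)\,\mu(dt).
\]
Their difference tends to one nat as $N\to\infty$, for every $\mu$.

\begin{theorem}\label{main-3}
In the optical model the following holds.
\begin{enumerate}
\item If $\mu$ is not a point mass, then for every $N>0$ there is $\gamma>0$ with $C_N(n,q)\le\Cerg(N)-\gamma+2q/n$ for all $n,q$.
\item Suppose that $\ln t$ has a density whose total variation on $\mathbb{R}$ is $v<1$. Then for all $n,q,N$,
\[
C_N(n,q)\le\Chet(N)+v^{1/3}(3+\ln^2v)+2v^{-1/3}\frac qn+\eta_\mu(N),
\]
where $\eta_\mu(N)$ depends only on $\mu$ and $N$ and tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

If $\ln t$ is uniform on an interval of length $\Lambda$, then $v=2/\Lambda$. So for $q=o(n)$ the advantage over heterodyne detection tends to $0$ when we let $n$, then $N$, and then $\Lambda$ tend to infinity.

\section{Limits to the Classical Approximation of the Holevo Information}\label{sec-approx}
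At the start of a block, the receiver's memory may be correlated with the word about to be sent. We therefore define a \emph{block source} to consist of a finite-valued random variable $U$, a word $X=x(U)\in A^n$, and states $\omega_u$ on $Q$. On the channel $W$ the receiver holds $\omega_U\otimes D_X$. We write $Y$ for the outcome of an arbitrary measurement of this state.

\subsection{Noncommuting States}
For states $\rho,\sigma$ put
\[
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad G(\rho,\sigma)=\tr\sqrt\rho\sqrt\sigma .
\]
Both quantities are multiplicative under tensor products, and neither decreases when a quantum channel is applied to both states (for $G$ see \cite{petz}). Moreover $F^2\le G\le F$. The first inequality is H\"older's inequality with exponents $4,2,4$ for the product $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$. Equality holds in the second exactly when $\sqrt\rho\sqrt\sigma\ge0$, that is, when the states commute.

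Let $\theta(W)$ be the least $\theta\in[0,1]$ such that $G(D_a,D_b)\le\theta F(D_a,D_b)$ for all $a\neq b$, and set
\[
c(W)=\frac{(1-\theta(W))^2}{12|A|^2}.
\]
This is a bounded Borel function of $W$. It is positive exactly when $W$ is strictly quantum.

We will use the following recovery theorem.

\begin{theorem}[Junge et al.\ {\cite[Theorem 2.1 and Remark 2.2]{jrsww}}]\label{recovery}
For every state $\sigma$ and quantum channel $\mathcal M$ there is a quantum channel $\mathcal R$ such that
\[
S(\rho\|\sigma)-S(\mathcal M\rho\|\mathcal M\sigma)\ge-2\log F(\rho,\mathcal R\mathcal M\rho)
\]
for all states $\rho$ supported within the support of $\sigma$.
\end{theorem}

The constant in the next lemma does not depend on the side information. This will let us regard the rest of a codeword as side information.

\begin{lemma}\label{one-letter}
Let $X\sim p$ take values in $A$, and let $\omega_a$, $a\in A$, be arbitrary states on a system $E$. If $Y$ is the outcome of a measurement on $D_X\otimes\omega_X$, then
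\[
c(W)\,H(X|Y)^2\le I(X;BE)-I(X;Y).
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\theta=\theta(W)<1$ and omit letters of probability zero. Let $\delta$ be the right-hand side, and let $\mathcal M$ be the measurement channel. Put $\rho_a=D_a\otimes\omega_a$ and $\sigma=\sum_ap(a)\rho_a$. Then
\[
\delta=\sum_ap(a)\big[S(\rho_a\|\sigma)-S(\mathcal M\rho_a\|\mathcal M\sigma)\big].
\]
Take $\mathcal R$ from Theorem \ref{recovery}, and set $\rho_a'=\mathcal R\mathcal M\rho_a$ and $e_a=\|\sqrt{\rho_a}-\sqrt{\rho_a'}\|_2$. We have
\[
e_a^2=2-2G(\rho_a,\rho_a')\le2-2F(\rho_a,\rho_a')^2\le-2\ln F(\rho_a,\rho_a')^2,
\]
and hence $\sum_ap(a)e_a^2\le2\delta\ln2$.

For $a\ne b$ let $\beta_{ab}=\sum_y\sqrt{\Pr(y|a)\Pr(y|b)}$. This is the value of both $F$ and $G$ on the pair $\mathcal M\rho_a,\mathcal M\rho_b$. Therefore
\begin{align*}
\beta_{ab}\le G(\rho_a',\rho_b')&\le G(\rho_a,\rho_b)+e_a+e_b\\
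&\le\theta F(\rho_a,\rho_b)+e_a+e_b\le\theta\beta_{ab}+e_a+e_b .
\end{align*}
The four steps use monotonicity under $\mathcal R$, the Cauchy--Schwarz inequality, multiplicativity together with $G(\omega_a,\omega_b)\le F(\omega_a,\omega_b)$, and monotonicity under $\mathcal M$. Thus $\beta_{ab}\le(e_a+e_b)/(1-\theta)$.

By Jensen's inequality and $\ln(1+z)\le z$,
\[
H(X|Y=y)\ln2\le\ln\Big(\sum_a\sqrt{\Pr(a|y)}\Big)^2\le\sum_{a\ne b}\sqrt{\Pr(a|y)\Pr(b|y)} .
\]
Averaging over $y$ and applying Cauchy--Schwarz, we obtain
\begin{align*}
H(X|Y)\ln2\le\sum_{a\ne b}\sqrt{p(a)p(b)}\,\beta_{ab}
&\le\frac{2}{1-\theta}\sum_a\sqrt{p(a)}\,e_a\sum_b\sqrt{p(b)}\\
&\le\frac{2|A|}{1-\theta}\sqrt{2\delta\ln2}.
\end{align*}
The claim follows by squaring, since $8/\ln2<12$.
\end{IEEEproof}

\begin{theorem}\label{equivocation}
For a block source let $p$ be the average of the laws of $X_1,\ldots,X_n$, and put $r=(H(X)-q)/n$. Then for every cq-channel $W$ and every measurement,
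\[
\frac1nI(U;Y)\le\min\{\chi(p,W),r\}-c(W)\big(r-\chi(p,W)\big)_+^2+\frac{2q}n .
\]
\end{theorem}

\begin{IEEEproof}
Write $\chi=\chi(p,W)$ and $X^{i-1}=(X_1,\ldots,X_{i-1})$. The chain rule gives
\[
I(X;QB^n)-I(X;Y)=\sum_{i=1}^n\big[I(X_i;QB^n|X^{i-1})-I(X_i;Y|X^{i-1})\big].
\]
Fix a value of $X^{i-1}$. Given in addition $X_i=a$, the state of $QB^n$ is the tensor product of $D_a$ on $B_i$ with some state on the other systems. So Lemma \ref{one-letter} applies to each term. Using convexity of the square and the identity $H(X|Y)=\sum_iH(X_i|Y,X^{i-1})$, we get
\[
c(W)\Big(\frac{H(X|Y)}n\Big)^2\le\frac{I(X;QB^n)-I(X;Y)}n .
\]

Given $X$, the systems $Q,B_1,\ldots,B_n$ are in a product state. Subadditivity of entropy and concavity of $\chi$ therefore give $I(X;QB^n)\le q+n\chi$. With $z=(I(X;Y)-q)/n$ we have $H(X|Y)/n=r-z\ge0$, and hence
\[
c(W)(r-z)^2\le\chi-z .
\]
Thus $z\le\min\{\chi,r\}$. If $r>\chi$, then also $z\le\chi-c(W)(r-\chi)^2$.

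Finally, given $X$ only the state of $Q$ depends on $U$. By Holevo's bound, $I(U;Y)=I(X;Y)+I(U;Y|X)\le nz+2q$.
\end{IEEEproof}

\subsection{Pure States}
Our second bound says that if a measurement extracts most of the Holevo information of a pure-state ensemble, then its outcome determines a state having a large overlap with the signal. We prove this for many independent copies. The signals may lie in an infinite-dimensional space.

\begin{lemma}\label{overlap}
Let $U$ be finite-valued, let $\psi_u$ be pure states, and let $\omega_u$ be states on $Q$. Let $Y$ be the outcome of a measurement on $\omega_U\otimes\psi_U$, and put
\[
\Delta=S(\E\psi_U)+q-I(U;Y)\ge0 .
\]
Let $(U^k,Y^k)$ consist of $k$ independent copies of $(U,Y)$. For every $\eps>0$ there are finite-rank states $\tau_{y^k}$ such that the event
\[
\mathcal G_k=\big\{\tr(\tau_{Y^k}\psi_{U^k})\ge2^{-k(\Delta+\eps)}\big\}
\]
has probability tending to $1$ as $k\to\infty$. Here $\psi_{u^k}=\psi_{u_1}\otimes\cdots\otimes\psi_{u_k}$.
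\end{lemma}

\begin{IEEEproof}
Holevo's bound gives $\Delta\ge0$. Write $\rho=\E\psi_U$ and $\eps'=\eps/4$. In this proof $u$ and $y$ denote $k$-tuples, and $\{\Lambda_y\}$ is the product measurement. Choose typical projections $\Pi$ with $\tr\Pi\le2^{k(S(\rho)+\eps')}$ and $\tr\Pi\rho^{\otimes k}\to1$. Set
\[
w_y=\tr\big(\Pi(\tr_{Q^k}\Lambda_y)\Pi\big),\qquad \tau_y=\Pi(\tr_{Q^k}\Lambda_y)\Pi/w_y ,
\]
with $\tau_y$ an arbitrary pure state if $w_y=0$. Then $\sum_yw_y=2^{kq}\tr\Pi$.

Let $P$ be the law of $(U^k,Y^k)$. Since $\omega_u\le\idn$,
\[
P'(y|u):=\tr\Lambda_y(\omega_u\otimes\Pi\psi_u\Pi)\le w_y\tr\tau_y\psi_u .
\]
Each of the following holds with $P$-probability tending to $1$.
\begin{enumerate}
\item $P'(y|u)\ge P(y|u)/2$. Indeed, the gentle measurement bound gives
\[
\sum_{u,y}P(u)\,|P(y|u)-P'(y|u)|\le2\sqrt{1-\tr\Pi\rho^{\otimes k}},
\]
and the probability of failure is at most twice this sum.
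\item $P(y|u)\ge2^{k(I(U;Y)-\eps')}P(y)$, by the law of large numbers.
\item $w_y\le2^{k(q+S(\rho)+2\eps')}P(y)$, by Markov's inequality for $w_{Y^k}/P(Y^k)$.
\end{enumerate}
Together they give $\tr\tau_y\psi_u\ge2^{-k(\Delta+3\eps')-1}$, which suffices for large $k$.
\end{IEEEproof}

\section{Capacity with Limited Quantum Memory}\label{sec-coding}
In this section we prove Theorem \ref{main-1}.

\subsection{The Direct Part}
We start from the coding theorem for compound cq-channels.

\begin{theorem}[Bjelakovi\'c and Boche {\cite[Section V-A]{bb}}]\label{compound}
Let $\mathcal W$ be any set of cq-channels with a common finite alphabet and finite-dimensional output. Let $0<R<\max_p\inf_{W\in\mathcal W}\chi(p,W)$ and $\lambda>0$. For all large $n$ there are at least $2^{nR}$ words of length $n$ and a single measurement which decodes them with maximal error at most $\lambda$ on every member of $\mathcal W$.
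\end{theorem}

\begin{lemma}\label{direct-store}
Let $T'\subset T^k$ be measurable. Suppose that for some $p$ and $R\ge0$ we have $\sum_{j=1}^k\chi(p,W_{t_j})\ge kR$ for all $(t_1,\ldots,t_k)\in T'$. Then, with $\kappa=(k-1)\lceil\log\dim\hr\rceil$,
\[
\liminf_nC(n,\kappa n)\ge\mu^{\otimes k}(T')\,R .
\]
\end{lemma}

\begin{IEEEproof}
We may assume $R>0$. Let $0<R'<R$ and $\lambda>0$. A group of $k$ blocks amounts to $n$ uses of $W_{t_1}\otimes\cdots\otimes W_{t_k}$. Apply Theorem \ref{compound} to the set of these channels indexed by $T'$, at rate $kR'$.

The receiver stores the first $k-1$ blocks of each group. It decodes the group if the branches lie in $T'$ and declares an erasure otherwise. This produces a classical memoryless channel. By Fano's inequality its mutual information under uniform input is at least $\mu^{\otimes k}(T')((1-\lambda)nkR'-1)$. We apply Shannon's coding theorem and let $n\to\infty$, $\lambda\to0$ and $R'\to R$.
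\end{IEEEproof}

Let $p$ be a maximizer of (\ref{cerg}), and let $T'$ consist of the tuples with $\frac1k\sum_j\chi(p,W_{t_j})\ge(\Cerg-\eps/2)_+$. By the law of large numbers $\mu^{\otimes k}(T')\to1$. Lemma \ref{direct-store} thus proves the second assertion of part 1.

\begin{lemma}\label{direct-acc}
For every distribution $P$ on $A^n$ we have $nC(n,0)\ge\int\Iacc(P,W_t)\,\mu(dt)$.
\end{lemma}

\begin{IEEEproof}
For a fixed measurement, $I(X;Y)$ is uniformly continuous in $W$. By \cite{af} the modulus of continuity does not depend on the measurement. The set of cq-channels is compact. Given $\eps>0$, we can therefore divide it into finitely many Borel cells, on each of which one measurement attains $\Iacc(P,W)$ up to $\eps$. The receiver uses the measurement belonging to the cell of $W_t$. Now apply Shannon's coding theorem to the memoryless channel from $X$ to $(t,Y)$.
\end{IEEEproof}

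\begin{IEEEproof}[Proof of Theorem \ref{main-1}, part 3]
Let $p$ and $r$ be as in (E), and write $\chi_t=\chi(p,W_t)$. We may assume $r>0$. Fix $0<R<r$, and draw $2^{\lfloor nR\rfloor}$ words independently from $p^{\otimes n}$. Let $U$ be a uniform index, and let $P_n$ be the law of the word with index $U$. We claim that for almost every $t$,
\begin{equation}\label{acc-lower}
\liminf_n\frac1n\E\,\Iacc(P_n,W_t)\ge\min\{R,\chi_t\},
\end{equation}
where the expectation is over the code.

If $\chi_t>R$, the expected decoding error tends to $0$ by the random coding theorem of \cite{holevo98,sw}. Fano's inequality then gives (\ref{acc-lower}).

By (E), almost every branch with $\chi_t\le R$ is classical. For such a branch with $\chi_t>0$, let $Y$ be the outcome of measuring in a common eigenbasis. Take $0<R'<\chi_t$ and split the code into groups of $2^{\lfloor nR'\rfloor}$ words. Given the group, $U$ can be decoded from $Y$ with vanishing expected error. Hence $\E H(U|Y)\le n(R-R')+o(n)$, and (\ref{acc-lower}) follows as $R'\to\chi_t$.

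Fatou's lemma and Lemma \ref{direct-acc} now give $\liminf_nC(n,0)\ge\int\min\{R,\chi_t\}\,\mu(dt)$. The right-hand side tends to $\Cerg$ as $R\to r$. The matching upper bound is proved next.
\end{IEEEproof}

\subsection{The Converse}
Given all the branches, $(Y_1,\ldots,Y_m)$ is the outcome of a measurement on the $nm$ outputs. Fano's inequality, Holevo's bound and subadditivity give $C(n,q)\le\Cerg$. This completes part 1.

For the remaining bounds we condition on the past record, as in the analysis of adaptive measurements in \cite{fn}.

\begin{lemma}\label{reduction}
Consider a code with $M$ messages, $m$ blocks and error probability $\eps$, decoded with $q$ qubits of memory. There is a randomly chosen block source, independent of the branch $t$, and for each of its values a measurable family of measurements with outcomes $Y_{(t)}$ on the channels $W_t$, such that
\[
\frac{(1-\eps)\log M-1}{m}\le\E\int I(U;Y_{(t)})\,\mu(dt).
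\]
Here $\E$ averages over the choice of source. The same holds in the optical model, where in addition the overall mean of $\|X\|^2$ is at most $nN$.
\end{lemma}

\begin{IEEEproof}
Let $U$ be the message. Since $t_j$ is independent of $(U,\Gamma_{j-1})$, Fano's inequality and the chain rule give
\[
(1-\eps)\log M-1\le I(U;\Gamma_m)=\sum_{j=1}^mI(U;Y_j|\Gamma_{j-1},t_j).
\]
Choose $j$ uniformly and then $\Gamma_{j-1}$ according to its law. The conditional law of $U$, the $j$th block of the codeword and the conditional states of $Q$ form a block source, which does not depend on $t_j$. The outcome of the $j$th instrument for $t_j=t$ is $Y_{(t)}$. The mean of $\|X\|^2$ is the mean energy per block.
\end{IEEEproof}

\begin{remark}
For $q=0$, Lemmas \ref{direct-acc} and \ref{reduction} give the formula
\begin{equation}\label{multi}
C(n,0)=\frac1n\sup_P\int\Iacc(P,W_t)\,\mu(dt).
\end{equation}
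The proof of Lemma \ref{reduction} is also unchanged if the $j$th input block depends on $\Gamma_{j-1}$. All bounds derived from it thus remain valid with classical feedback between blocks.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{main-1}, parts 2 and 4]
For $r\in[0,\log|A|]$ define
\[
\Psi(p,r)=\int\Big[\min\{\chi(p,W_t),r\}-c(W_t)\big(r-\chi(p,W_t)\big)_+^2\Big]\mu(dt).
\]
The pair $(p,r)$ in Theorem \ref{equivocation} depends on the source alone, so it is the same for all branches. A negative $r$ may be replaced by $0$. Lemma \ref{reduction} therefore yields
\[
C(n,q)\le\max_{p,r}\Psi(p,r)+2q/n .
\]
The maximum exists because $\Psi$ is continuous by dominated convergence. It is at most $\Cerg$. If $\Psi(p,r)=\Cerg$, then $p$ maximizes (\ref{cerg}) and the integrand equals $\chi(p,W_t)$ almost everywhere. This says that $\chi(p,W_t)\le r$, with equality whenever $c(W_t)>0$, which is (E). So if (E) fails, we may take $\gamma=\Cerg-\max\Psi>0$.

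For part 4, note that always $\Cav\le\Cerg$. If (E) holds and $\mu(T_{\mathrm{sq}})=1$, then $\chi(p,W_t)=\Cerg$ almost everywhere, and so $\Cav=\Cerg$. Conversely, suppose $\Cav=\Cerg$, and let $p$ be a limit point of a maximizing sequence in (\ref{cav}). Then $\chi(p,W_t)\ge\Cerg$ almost everywhere. Its mean is at most $\Cerg$, so it is constant almost everywhere and (E) holds.
\end{IEEEproof}

The same inequality applies to a compound channel, whose branch is fixed but unknown to the sender. A rateless code is meant to be decodable on each branch as soon as the accumulated capacity reaches the message length. If a good branch decodes after $n$ uses with maximal error below $1/2$, the prefixes of length $n$ must be distinct. A worse branch then pays in memory or in delay.

\begin{corollary}
Let $W$ be strictly quantum with capacity $C$. Consider $2^{nR}$ words of length $n'>n$ whose prefixes of length $n$ are distinct, where $R>C$. Suppose that they are decoded on $W$ with average error $\eps$ by a receiver which keeps only classical data and $q$ qubits after the first $n$ uses. Then
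\[
n'C+q\ge(1-\eps)nR-1+c(W)(R-C)^2n .
\]
\end{corollary}

\begin{IEEEproof}
Let $U$ be the message, and let $Y$ and $Q$ be the classical and quantum data kept. Theorem \ref{equivocation}, with no incoming memory, gives $I(U;Y)\le nC-c(W)(R-C)^2n$. The register $Q$ adds at most $q$ to the mutual information. The later outputs are independent of $(Y,Q)$ given $U$, so they add at most $(n'-n)C$. Now apply Fano's inequality.
\end{IEEEproof}

\section{Collapse to the Outage Capacity}\label{sec-collapse}
We turn to Theorem \ref{main-2}. In dimension $d=2^r$ there are $d+1$ mutually unbiased bases \cite{wf}. Their $d(d+1)$ elements $\psi_z$, $z\in\mathcal Z_r$, satisfy $\sum_z\psi_z\otimes\psi_z=2\Pi_{\mathrm{sym}}$, where $\Pi_{\mathrm{sym}}$ is the projection onto the symmetric subspace \cite{kr}. Every state $\tau$ on $(\cc^d)^{\otimes k}$ therefore obeys
\begin{equation}\label{fourth}
\sum_{z\in\mathcal Z_r^k}(\tr\tau\psi_z)^2=\tr\big[(\tau\otimes\tau)(2\Pi_{\mathrm{sym}})^{\otimes k}\big]\le2^k .
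\end{equation}

Let $|A|=2^{2^L}$. The branch $W_\ell$ is defined as follows, with $r=2^\ell$ and $d=2^r$. In each use it draws a uniformly random function $\varphi:A\to\mathcal Z_r$, and it outputs both $\varphi$ and the state selected by the input:
\[
D_{\ell,a}=\E_\varphi\big[|\varphi\rangle\langle\varphi|\otimes\psi_{\varphi(a)}\big].
\]
We embed the output spaces of all branches in a common one.

We have $\chi(p,W_\ell)=\E_\varphi S(\rho_\varphi)\le r$, where $\rho_\varphi=\sum_ap(a)\psi_{\varphi(a)}$. For uniform $p$,
\begin{equation}\label{chi-level}
\chi(p,W_\ell)\ge-\log\E_\varphi\tr\rho_\varphi^2\ge-\log\Big(\frac1{|A|}+\frac1d\Big)\ge2^\ell-1 .
\end{equation}
This gives the bound on $\Cerg$. Lemma \ref{direct-store} with $k=1$ and $T'=\{\ell\ge j\}$ gives the lower bound on $C(n,0)$.

For the converse we control all branches by one function of the code. Given a block source with $X\sim P$, define
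\[
\Phi(r)=-\frac1n\sum_xP(x)\log\sum_{x'}P(x')\,2^{-r\,d_H(x,x')},\qquad r\ge0,
\]
where $d_H$ is the Hamming distance. The function $\Phi$ is concave and nondecreasing, and $0\le\Phi(r)\le r$.

\begin{lemma}\label{two-scale}
For every block source and every measurement on the branch $W_\ell$,
\[
\frac1nI(U;Y)\le2\Phi(2^\ell)-\Phi(2^{\ell+1})+3+\frac{2q}n .
\]
\end{lemma}

\begin{IEEEproof}
Put $r=2^\ell$. Let $\varphi=(\varphi_1,\ldots,\varphi_n)$ be the functions drawn in the block, and put $\varphi(x)=(\varphi_i(x_i))_{i\le n}$ and $Z=\varphi(X)$. Since $\varphi$ is independent of $U$, we have $I(U;Y)\le I(U;Y|\varphi)$.

Fix $\varphi$ for the moment, and let $\rho=\sum_xP(x)\psi_{\varphi(x)}$. Then $Y$ is the outcome of a measurement on $\omega_U\otimes\psi_Z$, so Lemma \ref{overlap} applies. On the event $\mathcal G_k$, the tuple $Z^k$ belongs to the list of those $z$ with $\tr\tau_{Y^k}\psi_z\ge2^{-k(\Delta+\eps)}$. By (\ref{fourth}), applied to $nk$ systems, this list has at most $2^{kn+2k(\Delta+\eps)}$ elements. Conditioning on whether $\mathcal G_k$ occurs gives
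\[
kH(Z|Y)\le kn+2k(\Delta+\eps)+o(k),
\]
and hence $H(Z|Y)\le n+2\Delta$. On the other hand $H(Z|Y)\ge H(Z)-I(U;Y)$. Substituting the value of $\Delta$, we find that for fixed $\varphi$
\begin{equation}\label{lock}
I(U;Y)\le2S(\rho)-H(Z)+n+2q .
\end{equation}

To bound $S(\rho)$, consider the state
\[
\sigma=\sum_{x'}P(x')\bigotimes_{i=1}^n\frac12\Big(\psi_{\varphi_i(x_i')}+\frac{\idn}d\Big).
\]
Fix $x$. The $i$th factor dominates $\frac12\psi_{\varphi_i(x_i)}$ if $x_i'=x_i$, and it dominates $\frac1{2d}\psi_{\varphi_i(x_i)}$ in any case. Hence
\[
\sigma\ge2^{-n}\Big(\sum_{x'}P(x')2^{-r\,d_H(x,x')}\Big)\psi_{\varphi(x)} .
\]
Recall that $\sigma\ge\lambda\psi$ implies $S(\psi\|\sigma)\le-\log\lambda$. Therefore
\[
S(\rho)\le-\tr\rho\log\sigma=\sum_xP(x)S(\psi_{\varphi(x)}\|\sigma)\le n\Phi(r)+n .
\]

Now let $\varphi$ be random again. We have $\Pr(\varphi(x')=\varphi(x))=|\mathcal Z_r|^{-d_H(x,x')}$ and $|\mathcal Z_r|\ge2^{2r}$. By Jensen's inequality,
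\[
H(Z|\varphi)=-\sum_xP(x)\,\E_\varphi\log\sum_{x':\,\varphi(x')=\varphi(x)}P(x')\ge n\Phi(2r).
\]
Averaging (\ref{lock}) over $\varphi$ and inserting the last two estimates proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{main-2}]
Interpolate $\Phi$ linearly between the points $0,1,2,4,\ldots,2^{L+1}$. The successive slopes satisfy $1\ge s_0\ge\cdots\ge s_{L+1}\ge0$. Put $s_{L+2}=0$ and $\lambda_j=s_j-s_{j+1}$. Then $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, and at the interpolation points
\[
\Phi(r)=\sum_{j=0}^{L+1}\lambda_j\min\{r,2^j\}.
\]
The quantity $2\min\{2^\ell,2^j\}-\min\{2^{\ell+1},2^j\}$ equals $2^j$ for $j\le\ell$ and vanishes for $j>\ell$. Consequently
\[
\sum_\ell\mu(\ell)\big[2\Phi(2^\ell)-\Phi(2^{\ell+1})\big]=\sum_j\lambda_j2^j\mu\{\ell\ge j\}\le\Rout .
\]
This holds for every block source, so Lemmas \ref{reduction} and \ref{two-scale} give $C(n,q)\le\Rout+3+2q/n$.

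If $\mu\{\ell\ge j\}=2^{-j}$ for $0\le j\le L$, then $\Rout=1$ and $\sum_\ell\mu(\ell)2^\ell=L/2+1$. This is the last assertion of the theorem.
\end{IEEEproof}

\section{The Fading Optical Channel}\label{sec-optical}
In this section entropies are in nats. Lemma \ref{overlap} then holds with threshold $e^{-k(\Delta+\eps)}$ and the same expression for $\Delta$, since $\ln\dim Q\le q$.

We use two standard facts. Coherent states satisfy $|\langle\alpha|\beta\rangle|=e^{-\|\alpha-\beta\|^2/2}$. A state of $k$ modes with total mean photon number at most $kz$ has entropy at most $kg(z)$. The function $g$ is increasing and concave, and $g(z)\le\ln(1+z)+1$.

For a state $\tau$ of $k$ modes write $\mathsf Q_\tau(\beta)=\langle\beta|\tau|\beta\rangle$. Wehrl's inequality \cite{wehrl} and Lieb's inequality \cite{lieb,carlen} state that
\begin{equation}\label{wehrl-lieb}
S(\tau)\le-\int_{\cc^k}\mathsf Q_\tau\ln\mathsf Q_\tau\,\frac{d\beta}{\pi^k},\qquad
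\int_{\cc^k}\mathsf Q_\tau^{\,s}\,d\beta\le\Big(\frac\pi s\Big)^k\quad(s\ge1).
\end{equation}

For a block source with $X\in\cc^n$ and for every $t>0$, including $t>1$, put
\[
f(t)=\frac1nS\big(\E|\sqrt t X\rangle\langle\sqrt tX|\big).
\]
This is a Holevo information per mode. It is nondecreasing in $t$, because attenuation is a quantum channel.

\begin{lemma}\label{optical-lemma}
For a measurement on the branch $t$ put $i(t)=I(U;Y)/n$ and $\delta(t)=f(t)+q/n-i(t)\ge0$. Then for all $u>1$ and $s\ge1$,
\begin{align}
f(ut)&\le f(t)+q/n+g\big(2u\,\delta(t)\big),\label{opt-a}\\
f(ut)&\le i(t)+s\,\delta(t)+\frac su+\ln\frac us .\label{opt-b}
\end{align}
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{overlap}, in which $\Delta=n\delta(t)$, and put $K=k(\Delta+\eps)$. On $\mathcal G_k$ we have $\mathsf Q_{\tau_{Y^k}}(\sqrt tX^k)\ge e^{-K}$.

\emph{Proof of (\ref{opt-a}).} Fix $y^k$. Suppose that $\nu$ points satisfy $\mathsf Q_{\tau_{y^k}}\ge e^{-K}$ and have pairwise squared distances at least $2(K+\ln2)$. The Gram matrix of their coherent states has norm at most $1+\nu e^{-K}/2$. The sum of the corresponding projections has the same norm. So $\nu e^{-K}\le1+\nu e^{-K}/2$, that is, $\nu\le2e^K$. A maximal such family shows that the set $\{\mathsf Q_{\tau_{y^k}}\ge e^{-K}\}$ is covered by at most $2e^K$ balls of squared radius $2(K+\ln2)$.

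On $\mathcal G_k$ let $J$ be the index of the first ball containing $\sqrt tX^k$, and otherwise let $J=0$. Let $B'$ be a new system prepared in the state $|\sqrt{ut}X\rangle$. Given $Y^k$ and $J\ne0$, a displacement turns the state of $B'^k$ into one with at most $2u(K+\ln2)$ photons on average. Given $Y^k$ and $J=0$, its entropy is $O(k)$, because $U$ is finite-valued. Hence
\[
kS(B'|Y)\le H(J)+S(B'^k|Y^k,J)\le K+kn\,g\Big(\frac{2u(K+\ln2)}{kn}\Big)+o(k).
\]
Letting $k\to\infty$ and $\eps\to0$ gives $S(B'|Y)\le n\delta(t)+ng(2u\delta(t))$. Since
\[
nf(ut)=S(B'|Y)+I(B';Y)\le S(B'|Y)+n\,i(t),
\]
we obtain (\ref{opt-a}).

\emph{Proof of (\ref{opt-b}).} Let $V=\sqrt tX+\Xi$, where $\Xi$ is independent of $(U,Y)$ and has independent circular complex Gaussian coordinates of variance $1/u$. Then $\sqrt uV$ has density $\mathsf Q_\rho/\pi^n$, where $\rho$ is the average state of $B'$. Let $h$ denote differential entropy. By Wehrl's inequality,
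\begin{equation}\label{wehrl-step}
nf(ut)\le h(V)+n\ln\frac u\pi\le h(V|Y)+n\,i(t)+n\ln\frac u\pi .
\end{equation}

For a finite-rank state $\tau$, the function $e^{\|\beta\|^2}\mathsf Q_\tau(\beta)$ is a finite sum of squared moduli of entire functions. Its logarithm is thus plurisubharmonic. The mean value inequality gives, for every $\beta\in\cc^{kn}$,
\[
\E\ln\mathsf Q_\tau(\beta+\Xi^k)\ge\ln\mathsf Q_\tau(\beta)-kn/u .
\]
Differential entropy is bounded by the cross entropy with respect to any density. We use the density proportional to $\mathsf Q_{\tau_{Y^k}}^{\,s}$ and bound its normalization by Lieb's inequality. Since $\Xi^k$ is independent of $(U^k,Y^k)$, this gives
\[
h(V^k|Y^k,\mathcal G_k)\le s\Big(K+\frac{kn}u\Big)+kn\ln\frac\pi s .
\]
On the complement of $\mathcal G_k$ the conditional entropy is at most a constant times $k$, because $X$ is bounded. Revealing whether $\mathcal G_k$ occurs lowers the entropy by at most $\ln2$. We divide by $k$ and pass to the limit to get
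\[
h(V|Y)\le ns\big(\delta(t)+1/u\big)+n\ln(\pi/s).
\]
Inserting this into (\ref{wehrl-step}) proves (\ref{opt-b}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main-3}]
From now on $f$, $i$ and $\delta$ denote averages over the random source of Lemma \ref{reduction}. By that lemma it suffices to bound $\int i\,d\mu$. Since $g$ is concave, (\ref{opt-a}) and (\ref{opt-b}) hold for the averages, and $f(t)\le g(tN)$. The averaged $f$ is still nondecreasing.

\emph{Part 1.} Choose $0<t_0\le t_1<t_2\le1$ such that $T_1=[t_0,t_1]$ and $T_2=[t_2,1]$ have positive measure. Define $b>0$ by $3b=g(t_2N)-g(t_1N)$, and put $\zeta(t)=g(tN)-f(t)\ge0$. Then
\[
\int i\,d\mu=\Cerg(N)+\frac qn-\int(\zeta+\delta)\,d\mu .
\]
For $t\in T_1$ and $t'\in T_2$, inequality (\ref{opt-a}) with $u=t'/t\le1/t_0$ gives
\[
3b\le\zeta(t')+f(t')-f(t)\le\zeta(t')+q/n+g\big(2\delta(t)/t_0\big).
\]
So either $q/n\ge b$, or $\zeta\ge b$ throughout $T_2$, or $\delta\ge t_0g^{-1}(b)/2$ throughout $T_1$. In each case $\int i\,d\mu\le\Cerg(N)-\gamma+2q/n$, where
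\[
\gamma=\min\big\{b\,\mu(T_2),\ \mu(T_1)\,t_0\,g^{-1}(b)/2\big\}>0 .
\]

\emph{Part 2.} Put $\eps=v^{1/3}$, $s=1+\eps$, $u=\eps^{-2}$ and $\lambda=\ln u$. Define
\[
a(t)=\ln(1+tN),\qquad \xi(t)=a(t)+1-f(t)\ge0,\qquad b_N(t)=\lambda+a(t)-a(ut).
\]
Then $0\le b_N\le\lambda$, and $b_N(t)\to0$ as $N\to\infty$ for each $t>0$. Inequality (\ref{opt-b}) can be rewritten as
\begin{equation}\label{rearranged}
\eps\big(i(t)-a(t)\big)\le\eps-\ln(1+\eps)+\big[\xi(ut)-\xi(t)-\eps\xi(t)\big]+b_N(t)+\frac su+\frac{sq}n .
\end{equation}

We show that the bracket has small mean. Let $K_0=\lambda+\lambda/\eps$ and $\hat\xi=\min\{\xi,K_0\}$. Since $f$ is nondecreasing, $\xi(ut)\le\xi(t)+\lambda$. The difference $(\xi(ut)-K_0)_+-(\xi(t)-K_0)_+$ is therefore at most $\lambda$, and it vanishes if $\xi(t)\le\lambda/\eps$. In either case it is at most $\eps\xi(t)$. So the bracket is at most $\hat\xi(ut)-\hat\xi(t)$.

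The density of $\ln t$ and its translate by $\lambda$ differ by at most $v\lambda$ in $L^1$. Since $0\le\hat\xi\le K_0\le2\lambda/\eps$,
\[
\int\big(\hat\xi(ut)-\hat\xi(t)\big)\mu(dt)\le\frac{K_0v\lambda}2\le\frac{v\lambda^2}\eps .
\]
We now integrate (\ref{rearranged}) and divide by $\eps$. Using $\eps-\ln(1+\eps)\le\eps^2/2$ and $s\le2$, we obtain
\[
\int i\,d\mu-\Chet(N)\le\frac52\eps+\frac{v\lambda^2}{\eps^2}+\frac{2q}{\eps n}+\frac1\eps\int b_N\,d\mu .
\]
Here $v\lambda^2/\eps^2=\frac49v^{1/3}\ln^2v$. The last term is $\eta_\mu(N)$, and it tends to $0$ by dominated convergence.
\end{IEEEproof}

\section{Conclusion}
The worst-case capacity (\ref{cav}) can be approached by measuring each block separately. We have shown that the ergodic capacity (\ref{cerg}) in general cannot. For finite alphabets and dimensions, whenever (E) fails, coming close to it requires a quantum memory proportional to the coherence time, and a memory of that order suffices. The loss without such a memory can exceed any given factor.

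Several questions remain open. We have no single-letter expression for the limit of (\ref{multi}). We have not decided whether (E) is sufficient when some branches are neither classical nor strictly quantum. The constants $\gamma$ are not optimized. The optical results assume coherent-state inputs, and part 2 of Theorem \ref{main-3} is informative only for very wide fading.

Two binary examples illustrate the criterion. Let $W_t$ output one of two pure states whose overlap has modulus $t$. For $0<t<1$ the branch is strictly quantum. For every input distribution of full support, its Holevo information strictly decreases with $t$. If $t$ takes the values $1/2$ and $1$ with equal probability, the link is either on or off. Then (E) holds, because the useless branch is classical, and no quantum memory is needed between blocks. If $t$ takes the values $1/2$ and $3/4$ instead, then (E) fails. The bad blocks now carry some information, and to collect it at the ergodic rate the receiver must store a number of qubits proportional to their length.

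\end{document}
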